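# Averaging and Newton's Method over Time-Varying Directed Networks: A Message-Size Threshold for Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies averaging and optimization over a directed network that is strongly connected in every round but otherwise changes arbitrarily. The $n$ nodes know $n$, carry distinct identifiers from $\{1,\dots,2n\}$, share random bits, and broadcast $b$-bit messages without knowing who hears them. For accuracy $\epsilon\ge n^{-2}$ and $b\ge C\log n$, let $m=\min\{\epsilon^{-2},n\}$. We prove that every protocol in this model, whatever its coding, memory or computation, needs $\Omega(n\sqrt m/(b\log n))-n$ rounds to compute an $\epsilon$-accurate average. We also give a protocol that uses $\tilde{\mathcal O}(n+nm/b^2)$ rounds. Hence, up to logarithmic factors, near-linear time is possible exactly when $b\ge\min\{1/\epsilon,\sqrt n\}$. Below this threshold, our protocol is optimal up to logarithmic factors among those that restart from a common record every $\tilde\Theta(n)$ rounds. The lower bound also holds for minimizing a sum of perfectly conditioned quadratics. It determines when the distributed adaptive Newton method can keep its near-linear cost per iteration on such networks.

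## 1 Introduction

Consider $n$ nodes that cooperate to solve

$$\min_{\mathbf x\in\mathbb R^p}\ \sum_{i}f_i(\mathbf x),\tag{1}$$

where only node $i$ knows $f_i$. Zhang, You and Başar (2020) proposed the distributed adaptive Newton method (DAN), which converges quadratically from any starting point. Each iteration sums the local gradients and Hessians exactly, and flooding does this in fewer than $2n$ rounds on a fixed network. They left open whether their network conditions can be relaxed to those of iterative consensus (Olfati-Saber and Murray 2004). There, links may be one-way and may switch, and a node knows only whom it hears.

Flooding the values one at a time still works on switching networks, but takes $\mathcal O(n^2)$ rounds (Kuhn et al. 2010). Network coding is faster when messages are long (Haeupler and Karger 2011). Randomized minimum-consensus gives an $\epsilon$-accurate average in $\mathcal O(n)$ rounds, with messages whose length grows as $\epsilon^{-2}$ (Mosk-Aoyama and Shah 2006; Charron-Bost and Lambein-Monette 2018). One may therefore hope for a protocol with short messages and about $n\log(1/\epsilon)$ rounds.

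The lower bounds known to us do not exclude this. Those of Kuhn et al. (2010), Dutta et al. (2013) and Haeupler and Kuhn (2012) concern the dissemination of all values, by protocols whose relays only store and forward. Kuhn and Oshman (2011) treat approximate counting by arbitrary protocols on fixed directed networks, but their bound never exceeds $n$. Abshoff et al. (2013) relate counting on changing directed networks to communication between two nodes.

We show that no such protocol exists, and we find the message size at which near-linear time becomes possible. Table 1 gives a comparison.

**Table 1.** Rounds with $b$-bit messages and $\mathcal O(\log n)$-bit inputs, where $m=\min\{\epsilon^{-2},n\}$.

| Literature | Rounds | Setting |
|---|---|---|
| Zhang et al. (2020) | $\mathcal O(n)$ | Exact, fixed network |
| Minimum-consensus | $\tilde{\mathcal O}(n+n\epsilon^{-2}/b)$ | Changing directed network |
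| Haeupler and Karger (2011) | $\tilde{\mathcal O}(n+n^2/b^2)$ | Exact, changing undirected network |
| Kuhn and Oshman (2011) | $\Omega(m/b)$ | Counting, fixed directed network |
| **Theorem 2(a)** | $\tilde\Omega(n\sqrt m/b)-n$ | All protocols of Section 2 |
| **Theorem 2(b)** | $\tilde\Omega(nm/b^2)-\tilde{\mathcal O}(n)$ | Restart period $\tilde\Theta(n)$ |
| **Corollary 1** | $\tilde{\mathcal O}(n+nm/b^2)$ | Restart period $\tilde\Theta(n)$ |

A superlinear lower bound faces two obstacles. The first is that a message crosses every cut in every round, so counting messages across a cut gives at most $n$ rounds. We construct a random layered network, called a *filter*, that contains a path from its input to its output in every round and yet passes little information. A node on this path also hears many decoy messages, and cannot tell which message it is responsible for relaying.

The second obstacle is that an average is a short number, so little information need pass in the first place. Following Kuhn and Oshman (2011), we let two parts of the network hear overlapping sets of nodes. Correcting for the overlap is then a Gap-Hamming problem.

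Section 2 describes the model. Section 3 analyzes the filter, and Section 4 derives the lower bound. Section 5 gives the protocol, Section 6 applies both results to (1), and Section 7 concludes.

**Notation.** We write $[N]=\{1,\dots,N\}$ and $Y_S=(Y_t)_{t\in S}$. The logarithm $\log$ is binary, while entropy $H$ and mutual information $I$ are in nats. The squared Hellinger distance is $d^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$, and it satisfies $d^2(P,Q)\le\mathrm{KL}(P\|Q)$. The letters $c,C$ denote positive absolute constants that may change from line to line. A tilde hides powers of $\log n$, and $n$ is sufficiently large.

## 2 Problem Formulation

In round $t$ the network is a directed graph $\mathcal G_t$ on a fixed set of $n$ nodes. Node $v$ *hears* $u$ if $(u,v)$ is an edge.

**Assumption 1.**

(a) Every $\mathcal G_t$ is strongly connected. The sequence is arbitrary, but independent of the protocol's random bits.

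(b) The nodes have distinct identifiers in $[2n]$. They know $n$, but not which other identifiers are in use.

**Assumption 2.** In each round, every node broadcasts one message of $b\ge\log(2n)$ bits. It then receives the messages and identifiers of the nodes it hears. A message is an arbitrary function of the node's identifier and input, the round number, a shared random string, and everything received in earlier rounds. A node is not told its out-neighbors or their number.

Shared randomness includes private randomness as a special case. We count bits because one exact real number can encode an unlimited amount of data.

Each node has an input in $[0,1]$. A protocol solves **$\epsilon$-averaging** in $T$ rounds if, for all identifiers, inputs and graph sequences, with probability at least $2/3$ every node outputs the average within $\epsilon$ after round $T$.

We also consider protocols organized in phases. A protocol has **restart period** $\tau$ if, after rounds $\tau,2\tau,\ldots$ before round $T$, each node writes a *record* of any length and forgets everything else it has received or computed. Success then also requires that all records agree at each restart. Flooding one value at a time and repeating minimum-consensus are examples. Every $T$-round protocol has restart period $T$, since no restart then occurs.

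## 3 A Connected Network That Passes Little Information

### 3.1 The Filter

Let $N\ge4$ be a power of two and let $2\le w\le N$. The filter runs for $N$ rounds and has $J=\log N-1$ layers of $w$ nodes each. Symbols come from an alphabet of size at most $2^a$, where $a\ge\log N$.

The input is a stream $Y^0=(Y^0_1,\dots,Y^0_N)$, and layer $j$ turns $Y^{j-1}$ into $Y^j$. For this purpose we draw independently:

- a uniformly random *speaker* $s_j(t)$ from layer $j$, for each round $t$;
- a set $W_j\subseteq[N]$ of *decoy rounds*, containing each round independently with probability $q_j=2^{j-1}/N$;
- a fair bit $\theta_{v,t}$ for each node $v$ of the layer and each round $t$.

Node $v$ of layer $j$ hears $Y^{j-1}_t$ if $v=s_j(t)$, or if $t\in W_j$ and $\theta_{v,t}=1$. Its symbol in round $t$ is an arbitrary fixed function, depending on $v$ and $t$, of the pairs $(t',Y^{j-1}_{t'})$ that it heard in rounds $t'<t$. The output $Y^j_t$ is the symbol of $s_j(t)$ in round $t$. Thus the speakers form a path through the filter in every round.

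**Theorem 1.** *For all node functions and every random input $Y^0$ independent of the filter's random choices,*

$$I(Y^0;Y^J)\le C\,a^2\,\frac Nw\log N.$$

### 3.2 Analysis of One Layer

We show that a sparse sample of a layer's output reveals little beyond a sample of its input that is half as dense.

Let $0<q\le1/4$ with $qN$ an integer. A *$q$-sample* is a set $A=\{t_1,\dots,t_r\}$, where $r$ is uniform on $\{0,\dots,qN-1\}$ and the $t_k$ are independent and uniform on $[N]$. It contains each round with probability at most $q$, and it is used only in the analysis.

From here to the end of Section 3, information quantities are evaluated for fixed speakers and index sets, so that only the streams and the bits $\theta$ are random. The symbol $\mathbb E$ averages over the speakers and index sets.

We use two elementary facts. First, if a random set $S$ contains each element independently with probability $\pi$, then

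$$\mathbb E\sum_{i\in S}F(i,S)=\frac{\pi}{1-\pi}\,\mathbb E\sum_{i\notin S}F(i,S\cup\{i\}).\tag{2}$$

Second, for a fixed set $B$, a $q$-sample $A$, and a discrete variable $U$ jointly distributed with a stream $Y$,

$$\mathbb E\sum_{i=1}^N I(Y_i;U\mid Y_{B\cup A})\le H(U)/q.\tag{3}$$

Indeed, the left side equals $q^{-1}\,\mathbb E\sum_{r<qN}I(Y_{t_{r+1}};U\mid Y_B,Y_{t_1},\dots,Y_{t_r})$, and the chain rule bounds this sum by $H(U)$. This is the pinning argument of Montanari (2008).

**Lemma 1.** *Consider one layer with decoy set $W$ of rate $q$, input $Y$ and output $Y'$. Let $A$ be a $q$-sample, and let $D\subseteq[N]$ be a random set with $\Pr(t\in D)\le4q$ for all $t$. Suppose that $Y$, $A$, $D$ and the layer's random choices are independent. Then*

$$\mathbb E\,I(Y;Y'_D\mid Y_{W\cup A})\le Ca^2N/w.$$

*Proof.* **Step 1: reduce to one node and one round.** Let $P_v$ be the set of rounds in which $v$ is the speaker, and let $Z_v$ list its symbols in the rounds $P_v\cap D$. The lists $Z_v$ make up $Y'_D$ and are independent given $Y$. The quantity to be bounded is therefore at most $\sum_vL_v$, where

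$$L_v=\mathbb E\,I(Y;Z_v\mid Y_{W\cup A}).$$

Fix $v$ and write $P=P_v$, $Z=Z_v$ and $\theta_t=\theta_{v,t}$. The set $P$ contains each round independently with probability $1/w$, so

$$\mathbb E|P|=N/w,\qquad \mathbb E|P\cap D|\le4qN/w.\tag{4}$$

Since $Z$ is a function of $(Y_P,Y_W,\theta)$, we may replace $Y$ by $Y_P$ in $L_v$. Give the rounds independent uniform labels $\xi_t\in[0,1]$, and apply the chain rule to $Y_P$ in increasing order of label. The terms with $i\in W$ vanish. Applying (2) to $P$ gives

$$L_v=\frac1{w-1}\,\mathbb E\sum_{i\notin P\cup W}I(Y_i;Z^{i,1}\mid Y_G).\tag{5}$$

Here $G=W\cup A\cup\{t\in P:\xi_t<u\}$, where the independent uniform number $u$ replaces $\xi_i$. For $x\in\{0,1\}$, the list $Z^{i,x}$ contains the symbols of $v$ in the rounds $(P\cup\{i\})\cap D$ when $v$ hears the rounds $P\cup\{t\in W:\theta_t=1\}$, and also hears round $i$ if and only if $x=1$.

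Let $\delta_i$ be the squared Hellinger distance between the laws of $(Y,Z^{i,1})$ and $(Y,Z^{i,0})$. Lemma 4 in the Appendix and data processing give

$$I(Y_i;Z^{i,1}\mid Y_G)\le Ca\big[\delta_i+I(Y_i;Z^{i,0}\mid Y_G)\big]+2^{-a}.\tag{6}$$

**Step 2: hearing one more round has little effect.** For $S\subseteq[N]$, let $Z_S$ be the list $Z$ obtained with decoy set $S$ in place of $W$. Put

$$e(i,S)=I(\theta_i;Z_S\mid Y,\theta_{<i}).$$

The chain rule gives $\sum_ie(i,S)\le a|P\cap D|$ for every $S$.

Take $i\notin P\cup W$ and $S=W\cup\{i\}$. The symbol of $v$ in round $i$ is determined by $(Y,\theta_{<i})$. Hence, on the event $\theta_i=x$, the pair $(Y,Z^{i,x})$ is a function of $(Y,\theta_{<i},Z_S)$, and this function is the same for both values of $x$. Moreover, $(Y,Z^{i,x})$ is independent of $\theta_i$.

Let $Q_x$ be the law of $(Y,\theta_{<i},Z_S)$ given $\theta_i=x$, and let $Q=(Q_0+Q_1)/2$. Then

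$$\delta_i\le d^2(Q_0,Q_1)\le2\,\mathrm{KL}(Q_0\|Q)+2\,\mathrm{KL}(Q_1\|Q)=4e(i,W\cup\{i\}).$$

Applying (2) to $W$ and using (4), we obtain

$$\mathbb E\sum_{i\notin P\cup W}\delta_i\le\frac4q\,\mathbb E\sum_{i\in W}e(i,W)\le\frac{16aN}{w}.\tag{7}$$

**Step 3: an unheard symbol is hardly revealed.** If $i\notin D$, then $Z^{i,0}=Z$. By (3) with $U=Z$, and by (4), these rounds contribute at most $4aN/w$ to $\mathbb E\sum_iI(Y_i;Z^{i,0}\mid Y_G)$.

If $i\in D$, then $Z^{i,0}$ is a function of $(Y_P,Y_W,\theta)$, so

$$I(Y_i;Z^{i,0}\mid Y_G)\le I(Y_i;Y_P\mid Y_G).$$

The right side does not depend on $D$. By (3) with $U=Y_P$, these rounds contribute at most $4q\cdot a\,\mathbb E|P|/q=4aN/w$.

**Step 4: combine the estimates.** Since $N2^{-a}\le1$, relations (5)–(7) and Step 3 give

$$L_v\le\frac{Ca^2N/w+1}{w-1}.$$

Summing over the $w$ nodes proves the lemma. ∎

*Proof of Theorem 1.* Draw independent $q_j$-samples $A_j$. Put $D_j=W_j\cup A_j$ for $j\le J$, and $D_{J+1}=[N]$. Since $q_{j+1}=2q_j$ and $q_J=1/4$, each round belongs to $D_{j+1}$ with probability at most $4q_j$.

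Let $\Phi_j=\mathbb E\,I(Y^0;Y^j_{D_{j+1}})$. Then $\Phi_0\le a\,\mathbb E|D_1|\le2a$. Because $Y^0\to Y^{j-1}\to Y^j$ is a Markov chain,

$$\Phi_j\le\Phi_{j-1}+\mathbb E\,I\big(Y^{j-1};Y^j_{D_{j+1}}\mid Y^{j-1}_{D_j}\big)\le\Phi_{j-1}+Ca^2N/w.$$

The last step is Lemma 1, applied conditionally on the speakers and decoy sets of the earlier layers. Finally, all speakers and index sets are independent of $Y^0$, so the unconditional information between $Y^0$ and $Y^J$ is at most $\Phi_J$. ∎

**Remark 1 (Origin of the tools).** Step 2 rests on the fact that a short output cannot depend much on many independent bits. This is the principle behind the distributional stability of Drucker (2015). The passage between information and Hellinger distance follows Bar-Yossef et al. (2004).

## 4 The Lower Bound for Averaging

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Let $0<\epsilon\le1$ and $m=\min\{\epsilon^{-2},n\}$. If a protocol with restart period $\tau$ solves $\epsilon$-averaging in $T\ge1$ rounds, even only for inputs in $\{0,1\}$, then*

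$$m\le C\,\lceil T/\tau\rceil\,\lceil\tau/n\rceil^2\,b^2\log^2n.\tag{8}$$

*In particular:*

*(a) every protocol needs $T\ge \dfrac{c\,n\sqrt m}{b\log n}-n$;*

*(b) every protocol with restart period $\tau\ge n$ needs $T\ge\dfrac{c\,n^2m}{\tau b^2\log^2n}-\tau$.*

*Proof.* Part (a) is (8) with $\tau=T$, and part (b) follows by rearranging (8).

Let $N$ be a power of two with $n/32<N\le n/16$, and put

$$J=\log N-1,\qquad E=\lceil\tau/N\rceil\le32\lceil\tau/n\rceil.$$

If $m$ is bounded by a constant or $EJ>N/2$, then (8) is immediate. Otherwise set

$$w=\lfloor N/(EJ)\rfloor\ge2,\qquad K=\lfloor m/200\rfloor,\qquad g=\lfloor n/(6K)\rfloor.$$

Two players, Alice and Bob, hold $x,y\in\{0,1\}^K$, drawn from the hard Gap-Hamming distribution of Lemma 6. They will simulate the protocol.

**Step 1: the nodes.** For each $k\in[K]$ and $\gamma\in[g]$, reserve four identifiers $(k,\gamma,z,z')$ with $z,z'\in\{0,1\}$. A node with such an identifier has input $z$.

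- Alice's *data nodes* are $(k,\gamma,1,x_k)$ and $(k,\gamma,0,x_k)$.
- Bob's data nodes are $(k,\gamma,1,y_k)$ and $(k,\gamma,0,1-y_k)$.

The network contains the union of these two sets. For each $(k,\gamma)$ this union has exactly three nodes. One of them has input 1 if $x_k=y_k$, and two have input 1 otherwise.

All other nodes have fixed identifiers and input 0. Each player has $N$ *collectors* and $E$ filters with parameters $(N,w)$. The remaining nodes are *public*. There are at least $n-3Kg-4N\ge N$ public nodes, and at most $n+Kg\le2n$ identifiers are reserved in total.

The average is $g(K+\Delta)/n$, where $\Delta$ is the Hamming distance between $x$ and $y$. An $\epsilon$-accurate output determines $\Delta$ within $\epsilon n/g\le12\epsilon K<\sqrt K$, which solves the Gap-Hamming problem.

**Step 2: the graphs.** Divide each period of $\tau$ rounds into $E$ *epochs* of $N$ rounds, the last possibly cut short. In the $e$-th epoch of a period, each player uses their $e$-th filter with fresh random choices. Round $t$ of the epoch has the following edges.

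1. Every other node hears the $t$-th public node.
2. Each player's $t$-th collector hears all public nodes, and all data nodes, filter nodes and other collectors of that player.
3. The message of this collector is the input $Y^0_t$ of the player's current filter, whose edges are as in Section 3.1. A symbol is a message together with its sender's identifier, so we take $a=2b$.
4. The $t$-th public node hears the last-layer speakers of both current filters.

Every node reaches a current collector, then a path of speakers, and then the $t$-th public node, which reaches everyone. Thus every graph is strongly connected.

The sequence is independent of the protocol's random string. We may therefore fix that string so that the protocol succeeds with probability at least $2/3$ over $(x,y)$ and the filters' choices.

**Step 3: the simulation.** At each restart, the players give every node the record of the first public node. This does not change a successful execution. We claim that the following holds at the start of every epoch:

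- each player knows the states of their own nodes;
- the transcript determines the states of the public nodes, and of the filters not yet used in this period.

This is true initially. Suppose it holds at the start of an epoch. Before round $t$ of the epoch, the $t$-th public node hears only the broadcasts of rule 1. By induction on $t$, all these broadcasts are determined by the transcript at the start of the epoch. The $t$-th collector likewise hears nothing else before round $t$. Hence each player knows their entire input stream $Y^0$ before drawing the filter's choices. Since the broadcasts of rule 1 are fixed, the nodes of the current filter act as fixed functions of the kind allowed in Theorem 1.

Alice privately runs her filter and sends its output $Y^J$, or the relevant prefix in a short epoch. Bob then does the same. Both can now compute everything the public nodes heard and sent during the epoch. Each player can then do so for their own data nodes, filters and collectors. Unused filters have heard only the broadcasts of rule 1, and a restart resets all filters to known states. This proves the claim.

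After at most $2E\lceil T/\tau\rceil$ transmissions, both players know the output of the first public node.

**Step 4: the communication cost.** Condition on any transcript preceding a transmission of Alice. Her fresh filter choices are independent of $(x,Y^0)$. Since $N/w\le2EJ$, Theorem 1 gives

$$I(x;Y^J)\le I(Y^0;Y^J)\le Cb^2E\log^2n.$$

Given the inputs and the transcript, the players' private choices are independent, and the law of Alice's choices does not depend on $y$. So the conditional law of her transmission depends only on $x$ and the transcript. By Lemma 5, it can be reproduced with $Cb^2E\log^2n$ expected bits. The same holds for Bob.

The resulting protocol has error at most $1/3$ and expected length

$$\Lambda\le C\lceil T/\tau\rceil E^2b^2\log^2n.$$

Stopping it after $12\Lambda$ bits raises the error to at most $5/12$. Fixing its randomness and applying Lemma 6 gives $\Lambda\ge cK$, which is (8). ∎

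**Remark 2 (Scope).** The proof uses that a data node does not know how many nodes hear it, and that the set of identifiers is not known in advance. It therefore does not apply to push-sum methods, which use out-degrees. Each filter is used only once per period, because its nodes may remember what they heard. This causes the square root in part (a).

## 5 A Protocol That Meets the Threshold

Suppose that a message can carry $\beta$ identifiers, where $\beta$ is an integer with $1\le\beta\le\sqrt{2n}$. We first show how the nodes can agree on $\beta^2$ identifiers in near-linear time. We then use this to ensure that every value is counted exactly once.

We repeatedly use the following consequence of Assumption 1(a). If every holder of a message rebroadcasts it for $r$ rounds, then at least $\min\{n,r+1\}$ nodes hold it.

### 5.1 Agreeing on Claims

The first lemma is due to Haeupler (2011); see also Haeupler and Karger (2011, Lemma 5.3). We recall the proof to confirm that it covers directed graphs.

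**Lemma 2.** *Suppose that $\beta$ blocks of equal length, indexed by $[\beta]$, are each held by some node. With probability at least $1-e^{-n}$, all nodes learn all blocks in $80n$ rounds. Each message consists of one block length and $\beta$ further bits.*

*Proof.* Attach the $i$-th unit vector of $\mathbb F_2^\beta$ to block $i$ as a header. In each round, every node broadcasts a uniform element of the $\mathbb F_2$-span of what it holds.

Fix a nonzero $\lambda\in\mathbb F_2^\beta$, and consider the nodes holding a vector whose header is not orthogonal to $\lambda$. This set is nonempty. Until it contains every node, some edge leaves it, so it grows with probability at least $1/2$ per round. By Hoeffding's inequality it is incomplete after $80n$ rounds with probability at most $e^{-10n}$. A union bound over $\lambda$ shows that the headers at every node have full rank, so every node can decode. ∎

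Now let a list of at most $\beta^2$ *keys* be known to all nodes. A *claim* is a pair consisting of a key and the claimant's identifier. Each node starts with its own claims, possibly on many keys. Algorithm 1 follows the gather-then-code pattern of Haeupler and Karger (2011).

**Algorithm 1: Selection, from the view of node $v$**

1. Split the keys into $\beta$ groups of at most $\beta$. For each group, spend $\lceil n/\beta\rceil$ rounds storing and rebroadcasting one claim per key, whenever one is known.
2. Repeat the following $\lceil C\log n\rceil$ times.
   - Let $\sigma_v$ be the number of unsettled keys for which $v$ stores a claim. For each of $\beta$ *slots*, draw $\sigma_v+\beta$ independent uniform tickets from $[16n^4]$.
   - For $n$ rounds, relay the smallest (ticket, identifier) pair seen for each slot.
   - For each slot won, independently form a block of $\min\{\sigma_v,\beta\}$ uniformly chosen stored claims on unsettled keys, padded to a fixed length.
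   - Spread the blocks by Lemma 2. Settle each key that appears by its first claim in slot order.

**Lemma 3.** *With probability $1-\mathcal O(n^{-5})$, all nodes agree on exactly one claim for each claimed key. This takes $\mathcal O(n\log n)$ rounds with $\mathcal O(\beta\log n)$-bit messages.*

*Proof.* The costs are immediate. By a union bound, it suffices to analyze the process in which every use of Lemma 2 succeeds.

After line 1, each claimed key $k$ is stored by $d_k\ge n/\beta$ nodes. Let $M=\sum_v\sigma_v$, which is the sum of $d_k$ over the unsettled claimed keys. Each slot has $R=M+n\beta\le4n^2$ tickets. They are all distinct with probability at least $1/2$, so any given ticket wins with probability at least $1/(2R)$.

Since $(\sigma_v+\beta)\min\{1,\beta/\sigma_v\}\ge\beta$, an unsettled key $k$ appears in a given slot with probability at least $d_k\beta/(2R)$. Call $k$ *common* if $d_k\ge R/(4\beta^2)$. A common key is settled in one iteration with probability at least $1-e^{-1/8}>1/10$.

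If $M<n\beta$, every unsettled claimed key is common. If $M\ge n\beta$, the other keys contribute at most $R/4\le M/2$ to $M$. In both cases one iteration multiplies $M$ by at most $0.95$ in conditional expectation. Initially $M\le2n^2$, so Markov's inequality completes the proof. ∎

### 5.2 Exact Summation

Let the inputs lie in an abelian group whose elements have $\ell$-bit encodings. Algorithm 2 sums the inputs of the nodes whose identifiers are in a commonly known set $S$ with $|S|\le\beta^2$. Unused identifiers contribute nothing.

**Algorithm 2: Summation over $S$**

1. Each node in $S$ places its input in a register.
2. While $|S|>40\ln n$, do the following.
   - For each identifier in $S$ in turn, flood its register for $r=\lceil40n\ln n/|S|\rceil$ rounds.
   - Use the shared randomness to draw a uniform set $S'\subseteq[2n]$ of size $\lceil|S|/2\rceil$.
   - Each node in $S'$ claims the identifiers whose registers it holds. Run Algorithm 1 with key list $S$.
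   - Each node in $S'$ sets its register to the sum of the registers awarded to it. Replace $S$ by $S'$.
3. Flood each register of $S$ for $n$ rounds, and output their sum.

**Theorem 3.** *Under Assumptions 1 and 2, the sum over any commonly known $S\subseteq[2n]$ can be computed exactly at all nodes, with probability $1-\mathcal O(n^{-3})$, in*

$$\mathcal O\big(\lceil|S|/\beta^2\rceil\,n\log^2n\big)$$

*rounds with messages of $\ell+\mathcal O(\beta\log n)$ bits. The protocol has restart period $\Theta(n\log^2n)$.*

*Proof.* Split $S$ into batches of at most $\beta^2$ identifiers, and run Algorithm 2 on each.

In one pass of its loop we have $r\le n$, so every register reaches at least $r$ nodes. These nodes do not depend on $S'$. Hence $S'$ misses all of them with probability at most

$$(1-r/(2n))^{|S|/2}\le n^{-10}.$$

If no register is missed and Algorithm 1 succeeds, each register is awarded to exactly one node that holds it. The sum is then preserved.

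A batch has $\mathcal O(\log n)$ passes of $\mathcal O(n\log n)$ rounds each. There are at most $2n$ batches, so a union bound gives the stated probability. Pad all batches to the same length $\Theta(n\log^2 n)$. Between batches, the nodes need keep only the running sum as their record. ∎

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold, $n^{-2}\le\epsilon\le1$ and $b\ge C\log n$. Then $\epsilon$-averaging can be solved in*

$$\mathcal O\big(n\log^2n\,(1+m\log^2n/b^2)\big)$$

*rounds. Consequently:*

*(a) It can be solved in $n\,\mathrm{polylog}\,n$ rounds if and only if $b\ge\min\{1/\epsilon,\sqrt n\}/\mathrm{polylog}\,n$.*

*(b) Consider protocols with restart period between $n$ and $n\log^kn$, for a fixed $k\ge3$. If $b\le\sqrt m/\log^{k+2}n$, their optimal number of rounds is $\tilde\Theta(nm/b^2)$.*

*Proof.* Round the inputs down to multiples of $\epsilon/2$, so that their sums take $\mathcal O(\log n)$ bits. Let $S\subseteq[2n]$ be a uniform set of size $\min\{2n,\lceil64/\epsilon^2\rceil\}$, and output $2/|S|$ times the sum over $S$.

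This is an unbiased estimate of the rounded average, with variance at most $\epsilon^2/64$. It deviates by more than $\epsilon/2$ with probability at most $1/16$. Now apply Theorem 3 with $\beta$ of order $\min\{b/\log n,\sqrt n\}$. The lower bounds are those of Theorem 2. ∎

## 6 Consequences for Distributed Newton Methods

An iteration of DAN uses the network only to form the sums of the local gradients and Hessians. Every node then takes the same Newton step. Suppose that the entries of these local quantities are fixed-point numbers of $\omega\ge\log n$ bits, so that the messages of DAN have $\mathcal O(p^2\omega)$ bits.

**Corollary 2.** *Suppose that Assumptions 1 and 2 hold.*

*(a) Consider any method that, with probability at least $2/3$, brings every node within distance $\epsilon\le1$ of the minimizer of (1). It needs at least $cn\sqrt m/(b\log n)-n$ rounds, even if every $f_i$ is quadratic with identity Hessian.*

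*(b) With $\mathcal O(p^2\omega)$-bit messages, one iteration of DAN can be carried out in $\mathcal O(n\log^2n\,(1+n/p^4))$ rounds. With probability $1-\mathcal O(n^{-3})$, it gives the same iterate as on a fixed network in the same arithmetic.*

*Proof.* For (a), take $f_i(\mathbf x)=\frac12\|\mathbf x-z_i\mathbf e_1\|^2$ with $z_i\in\{0,1\}$. The first coordinate of the minimizer is the average of the $z_i$, so Theorem 2(a) applies.

For (b), apply Theorem 3 with $S=[2n]$ and $\beta=\min\{p^2,\lfloor\sqrt{2n}\rfloor\}$. Add the entries as integers modulo $2^{\omega+\lceil\log n\rceil+1}$, which prevents overflow. ∎

**Remark 3 (Dimension thresholds).** Let $\omega=\mathrm{polylog}\,n$. With messages of $\mathcal O(p^2)$ words, an iteration of DAN can be done in near-linear time exactly when $p$ is at least $n^{1/4}$, up to logarithmic factors. With messages of $\mathcal O(p)$ words, as in first-order methods and the compressed variant DAN-LA, the same argument places the threshold for summing gradients at $p=\sqrt n$.

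**Remark 4 (Fixed versus changing networks).** For fixed $p$ and $\omega=\mathrm{polylog}\,n$, reaching accuracy $n^{-1/2}$ takes $\tilde\Omega(n^{3/2})$ rounds. Thus no method in this model has a guarantee of the form $n^{3/2-\delta}\,\mathrm{polylog}(1/\epsilon)$ with $\delta>0$. On a fixed directed network, flooding solves the same instances exactly in fewer than $2n$ rounds.

## 7 Conclusion

For changing directed networks with broadcast communication and unknown out-degrees, we have determined up to logarithmic factors the message size needed for averaging in near-linear time. We have also determined the round complexity below this threshold for protocols that restart at near-linear intervals.

For unrestricted protocols below the threshold, our bounds do not match. With logarithmic messages, exact averaging of bits lies between $\tilde\Omega(n^{3/2})$ and $\mathcal O(n^2)$ rounds. Closing this gap, and treating nodes that know their out-degrees, remain open.

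## Appendix: Technical Lemmas

**Lemma 4.** *Let $U,V,Z^0,Z^1$ be finite random variables, where $U$ takes at most $2^a$ values and $a\ge1$. Let $\delta$ be the squared Hellinger distance between the laws of $(U,V,Z^0)$ and $(U,V,Z^1)$. Then*

$$I(U;Z^1\mid V)\le Ca\big[\delta+I(U;Z^0\mid V)\big]+2^{-a}.$$

*Proof.* Each of the three quantities is an average over $V$, so we may take $V$ constant. Let $\pi$ be the law of $U$, let $P^x$ be the law of $(U,Z^x)$, and let $Q^x$ be the law of $Z^x$. The triangle inequality and data processing give

$$d(P^1,\pi\otimes Q^1)\le d(P^1,P^0)+d(P^0,\pi\otimes Q^0)+d(Q^0,Q^1)\le2\sqrt\delta+\sqrt{I(U;Z^0)}.\tag{9}$$

Write $I(U;Z^1)=\sum_u\pi(u)\,\mathrm{KL}(P^1_u\|Q^1)$, where $P^1_u$ is the law of $Z^1$ given $U=u$. The ratio $P^1_u/Q^1$ is at most $1/\pi(u)$.

A term with $\pi(u)<2^{-4a}$ is therefore at most $\pi(u)\ln(1/\pi(u))\le\sqrt{\pi(u)}$. These terms sum to at most $2^{-a}$.

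For the other terms, use the inequality

$$r\ln r-r+1\le C(1+\ln^+r)(\sqrt r-1)^2\qquad(r\ge0).$$

It holds because the ratio of the two sides is continuous away from $r=1$ and has finite limits at $0$, $1$ and $\infty$. It gives $\mathrm{KL}(P^1_u\|Q^1)\le Ca\,d^2(P^1_u,Q^1)$. These terms thus sum to at most $Ca\,d^2(P^1,\pi\otimes Q^1)$, and (9) completes the proof. ∎

**Lemma 5** (Li and El Gamal 2018; see also Harsha et al. 2010). *Let $(X,Z)$ be finite random variables whose mutual information is $\iota$ bits. Using shared randomness, a party that knows $X$ can send a prefix-free message from which both parties obtain the same sample of the law of $Z$ given $X$. The expected length of the message is at most $\iota+\log(\iota+1)+5$.*

**Lemma 6** (Chakrabarti and Regev 2012). *Let $x,y\in\{0,1\}^K$ have Hamming distance either at most $K/2-\sqrt K$ or at least $K/2+\sqrt K$. Every public-coin protocol that decides between these cases with error at most $1/3$ uses $\Omega(K)$ bits.*

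By majority voting and the minimax principle, Lemma 6 gives a distribution on such pairs under which every deterministic protocol with error at most $5/12$ uses $\Omega(K)$ bits in the worst case. This is the form used in Section 4.
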